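# Conditional Probabilities in All States of an Acyclic MDP: A Faster Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an acyclic Markov decision process (MDP) with $m$ transitions, one threshold query for a maximal conditional reachability probability takes $O(m)$ arithmetic operations. We study how much work can be shared between $k$ initial states. For exact thresholds, the worst case needs $\Omega(km)$ operations in the algebraic computation tree model. For additive error $\varepsilon$, we compute the values of all states with $O(m(1+\min\{1/\varepsilon,\sqrt{L/\varepsilon}\}))$ floating-point operations. Here $L$ is the logarithm of the largest factor by which the choice of policy can change the probability of the evidence. We also show that $m\cdot(1+\min\{k,1/\varepsilon,\sqrt{L/\varepsilon}\})$ is the optimal running time up to subpolynomial factors whenever $k$, $1/\varepsilon$ and $L$ are fixed powers of $m$. This last lower bound assumes that satisfiability of polynomial-size circuits admits no exponential speed-up over exhaustive search.

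## 1 Introduction

Model checking a reachability query usually answers more than was asked. To find the best chance of catching a train when leaving from home, dynamic programming also finds the best chance from every stop on the way. Suppose now that we ask for this chance *given* that some tram on the journey breaks down. The by-product disappears: a decision that is best for a journey starting at one stop can be worst for a journey starting at the previous stop. This paper determines what it costs to recover the values of all states.

### From one state to many.

Češka, Junges, van der Maas, Macák and Quatmann [5] decide whether $\Pr^{\max}(\lozenge G\mid\lozenge E)\le\lambda$ by maximizing

$$\Pr{}^\sigma(\lozenge G\cap\lozenge E)-\lambda\cdot\Pr{}^\sigma(\lozenge E)$$

over the policies $\sigma$. On acyclic MDPs this takes one linear-time sweep, and bisection over $\lambda$ approximates the optimum. They point out that only the initial state receives a value. For this reason, their analysis of Markov chain families has to give up the refinement heuristic of [2], which ranks states using their values.

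*Two baselines.* Running bisection for each of $k$ states takes $O(km\log(1/\varepsilon))$ operations. Alternatively, a sweep tests the same threshold in all states, so trying all multiples of $\varepsilon$ takes $O(m/\varepsilon)$ operations. Ordinary reachability needs only $O(m)$.

*A geometric perspective.* In each state, the maximum above is a convex function of $\lambda$ whose slopes are negated probabilities of $\lozenge E$. If these probabilities differ by a factor of at most $e^L$, the function bends substantially in few places. Different states bend in different places, so full sweeps cannot exploit this. We therefore run one bisection for all states and remove a state from an interval once its function is almost linear there. Our lower bounds use the same geometry in reverse, by packing many bends into a small MDP.

### Related work.

Conditional probabilities in MDPs were studied in [1] and shown to be computable in polynomial time in [3]. That optimal choices do not compose is well known, see [1,11]. The closest work is [5]. Our removal test is an approximate, per-state version of its policy tracking, and the quantities that define $L$ appear in its advanced bisection bounds. We know of no earlier lower bound for the problem with many initial states.

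A single convex function with bounded slopes can be approximated from $O(1/\sqrt\varepsilon)$ tangents [15], and weighted queries are a standard way to approximate the Pareto curve of one initial state [7]. The additional task here is to handle all states without an error that grows with the depth of the MDP. Bisecting a parameter range while discarding vertices whose values are nearly determined is also the idea behind offline incremental shortest-path algorithms [10,13]. Those algorithms exploit monotonicity, and their running time is proportional to $1/\varepsilon$.

Our exact lower bound applies Ben-Or's theorem [4] to an MDP that approximates a parabola with exponentially many pieces. Related constructions are known for neural networks [17] and monotone circuits [12]. Our conditional lower bound combines a new geometric construction with split-and-list [16] and with arithmetization from interactive proofs [8,9]. Interactive proofs were used for fine-grained reductions in [6].

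### Contributions.

We prove three results for acyclic MDPs.

1. Answering $k$ exact threshold queries one at a time with the method of [5] is worst-case optimal, up to a constant factor, among algebraic computation trees. Computing all values exactly takes $\Omega(m^2)$ operations in that model. No complexity assumption is needed (Section 3).
2. All values can be approximated with $O(m(1+\min\{1/\varepsilon,\sqrt{L/\varepsilon}\}))$ floating-point operations. For bounded $L$, this improves the factor $1/\varepsilon$ to $1/\sqrt\varepsilon$, which no deterministic method based on full sweeps can achieve (Section 4).
3. Under a hypothesis on circuit satisfiability, the better of this algorithm and per-state bisection has the optimal exponent in every polynomial regime of $k$, $\varepsilon$ and $L$ (Section 5).

## 2 Preliminaries

An MDP $\mathcal M$ has a finite set $S$ of states. Each state $s$ has a finite nonempty set of actions, and each action $\alpha$ has a distribution $\mathbf P(s,\alpha)$ over $S$. The size $m=\|\mathcal M\|$ is the number of triples $(s,\alpha,t)$ with $\mathbf P(s,\alpha)(t)>0$. As in [5], a policy maps finite paths to actions, and $\mathcal M$ is *acyclic* if its only cycles are self-loops. All MDPs below are acyclic.

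Fix goal states $G$ and evidence states $E$, and write $\lozenge T$ for the event of visiting a set $T$. The *outcome* of a policy $\sigma$ from a state $s$ is the pair

$$(a,b)=\big(\Pr{}_s^\sigma(\lozenge G\cap\lozenge E),\ \Pr{}_s^\sigma(\lozenge E)\big),\qquad 0\le a\le b\le1.$$

For a pair $x=(a,b)$, put $x[\lambda]=a-\lambda b$. Let $V_s(\lambda)$ be the maximum of $x[\lambda]$ over all outcomes from $s$. If $E$ is reachable from $s$, the *value* $\lambda_s^*=\Pr_s^{\max}(\lozenge G\mid\lozenge E)$ is the maximum of $a/b$ over the outcomes with $b>0$. Since $b=0$ implies $a=0$, we have the following form of [5, Theorem 1]:

$$\lambda_s^*\le\lambda\quad\text{iff}\quad V_s(\lambda)\le0.\tag{1}$$

*Example 1.* Let $s$ have two actions with outcomes $(0.6,1)$ and $(0,0.1)$. The first is optimal and gives $\lambda_s^*=0.6$. Let $q$ move with probability $1/2$ each to $s$ and to a state in $G\cap E$. From $q$, the two actions give $4/5$ and $10/11$. Thus $q$ needs the action whose conditional probability at $s$ is zero.

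*Dynamic programming.* Self-loops can be removed as usual. An action that loops surely is redirected to a fresh absorbing state outside $G\cup E$, and every other action is conditioned on leaving its state. Every new outcome is an old one, and every old outcome is a convex combination of new ones. In particular, the maxima above exist and are preserved.

Call a state *terminal* if it belongs to $G\cup E$ or cannot reach $E$, and *inner* otherwise. The *terminal outcome* of a terminal state $t$ is $(\Pr_t^{\max}(\lozenge G),1)$ if $t\in E$, and $\Pr_t^{\max}(\lozenge E)\cdot(1,1)$ otherwise. It attains $V_t(\lambda)$ for all $\lambda\in[0,1]$, and all terminal outcomes can be computed with $O(m)$ operations. The outcomes from an inner state $s$ are the sums $\sum_t\mathbf P(s,\alpha)(t)\,y_t$, where each $y_t$ is an outcome from $t$. Hence

$$V_s(\lambda)=\max_\alpha\sum_t\mathbf P(s,\alpha)(t)\,V_t(\lambda).\tag{2}$$

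A *full sweep* evaluates (2) in all states for one $\lambda$, using $O(m)$ operations.

**Definition 1.** For $p\in[0,1]$, let

$$L_p=\max_s\ \ln\frac{\Pr_s^{\max}(\lozenge E)+p}{\Pr_s^{\min}(\lozenge E)+p},$$

where $s$ ranges over the states that can reach $E$. The *spread* of $\mathcal M$ is $L=L_0\in[0,\infty]$.

Markov chains have spread zero. For $p>0$, every MDP satisfies $L_p\le\ln(1+1/p)$.

## 3 Deciding Thresholds in Many States

We begin with the exact decision problem.

> **Problem 1 (Many-State Threshold Problem).** Given an acyclic MDP, sets $G,E$, states $q_1,\dots,q_k$ that can reach $E$, and thresholds $\theta_1,\dots,\theta_k\in[0,1]$, decide whether $\lambda^*_{q_i}\le\theta_i$ for all $i$.

By (1), $k$ full sweeps suffice. For a fixed transition graph, they form an *algebraic computation tree*: a program on real inputs that uses real constants, $+,-,\times,/$, square roots and comparisons. Its depth is its worst-case number of operations.

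**Theorem 1.** *For all sufficiently large $n$ and all $1\le k\le n$, there is an acyclic transition graph of size $m=\Theta(n)$ with $k$ query states on which every algebraic computation tree for Problem 1 has depth $\Omega(km)$. This holds even for inputs of spread at most $\ln2$. The same bound holds for computing the $k$ values exactly.*

We use Ben-Or's theorem [4]: there are absolute constants $C_1,C_2>0$ such that an algebraic computation tree deciding a subset of $\mathbb R^k$ with $N$ connected components has depth at least $C_1\log_2N-C_2k$.

### Step 1: Approximating a Parabola.

Put $w_j=2^{1-j}$ and define

$$F_j(\lambda)=\lambda^2-\operatorname{dist}(\lambda,w_j\mathbb Z)^2,\qquad H_j(\lambda)=\lambda^2-\operatorname{dist}\big(\lambda,w_j(\mathbb Z+\tfrac12)\big)^2.$$

On $[0,1]$ we have $F_0=0$ and $H_0=2\lambda-1$. Moreover,

$$F_{j+1}=\max\{F_j,H_j\},\qquad H_{j+1}=\tfrac12(F_j+H_j)+w_j^2/16.\tag{3}$$

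The first identity holds because the union of the two grids is $w_{j+1}\mathbb Z$. For the second, the two distances are $d$ and $w_j/2-d$ for some $d\in[0,w_j/2]$. The mean of their squares is $(d-w_j/4)^2+w_j^2/16$, and $|d-w_j/4|$ is the distance to $w_{j+1}(\mathbb Z+\frac12)$.

Take absorbing states $g,e,\bot$, with $G=\{g\}$ and $E=\{g,e\}$. To *exit with bias $z$* means to move to $g$ with probability $z$ and to $e$ otherwise. Put $\omega_j=2^{-j-2}$ and add the following states, for $0\le j<n$.

- State $s_0$ exits with bias $1/4$. State $s_0'$ moves to $e$ and $\bot$ with probability $1/2$ each.
- State $s_{j+1}$ has two actions. Both move to $e$ with probability $1/2$. With the remaining probability, one moves to $s_j$ and the other to $s_j'$.
- State $s_{j+1}'$ moves to $s_j$ and $s_j'$ with probability $1/4$ each. Otherwise it exits with bias $\omega_jw_j^2/16$.

**Lemma 1.** *For $0\le j\le n$ and $\lambda\in[0,1]$,*

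$$V_{s_j}(\lambda)=\omega_j(1+F_j(\lambda))-\lambda,\qquad V_{s_j'}(\lambda)=\omega_j(1+H_j(\lambda))-\lambda.$$

*Proof.* For $j=0$, the two functions are $1/4-\lambda$ and $-\lambda/2$, as claimed. An exit with bias $z$ contributes $z-\lambda$. By (2) and induction,

$$V_{s_{j+1}}=\tfrac{\omega_j}2\big(1+\max\{F_j,H_j\}\big)-\lambda,\qquad V_{s'_{j+1}}=\tfrac{\omega_j}2\Big(1+\tfrac{F_j+H_j}2+\tfrac{w_j^2}{16}\Big)-\lambda.$$

Now apply (3). ∎

### Step 2: Querying the Parabola Independently.

*Proof of Theorem 1.* Let $n\ge3$ and $\theta\in[1/4,1/2]^k$. State $q_i$ moves to $s_n$ with probability $1/2$, and otherwise exits with bias

$$z_i=2\theta_i-\omega_n\big(1+\theta_i^2-w_n^2/16\big)\in(0,1).$$

The transition graph does not depend on $\theta$. Every state other than $\bot$ reaches $E$ with probability at least $1/2$ under every policy, so $L\le\ln2$. Lemma 1 gives

$$2V_{q_i}(\theta_i)=\omega_n\big(w_n^2/16-\operatorname{dist}(\theta_i,w_n\mathbb Z)^2\big).$$

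By (1), the answer to Problem 1 is positive exactly when every $\theta_i$ has distance at least $w_n/4$ from $w_n\mathbb Z$. In each coordinate this describes $2^{n-3}$ disjoint closed intervals. The set of these vectors $\theta$ therefore has $2^{k(n-3)}$ components.

A tree for Problem 1 decides this set after $O(k)$ additional operations, which test the range of $\theta$ and compute the probabilities at the $q_i$. All other probabilities are constants. Its depth is thus at least $C_1k(n-3)-O(k)=\Omega(km)$. A tree that computes the values solves Problem 1 with $O(k)$ further operations. ∎

## 4 Approximating the Values of All States

This section shows that work can be shared once an error is allowed.

> **Problem 2 (Many-State Approximation Problem).** Given an acyclic MDP, sets $G,E$, a set $Q$ of $k$ states that can reach $E$, and $\varepsilon\in(0,1]$, compute $\lambda_q^*$ up to additive error $\varepsilon$ for every $q\in Q$.

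Choosing the thresholds of full sweeps more cleverly is not enough.

**Proposition 1.** *Consider a deterministic algorithm that learns about the probabilities only through full sweeps, each returning an outcome that attains $V_s(\lambda)$ for every $s$. For $1\le k\le1/(80\varepsilon)$, it needs $k$ sweeps to solve Problem 2 in the worst case, even at spread $\ln2$.*

*Proof.* Put $\theta_i=1/4+20i\varepsilon$. Give $q_i$ three actions that lead directly to absorbing states, with outcomes $(\theta_i,1)$, $\frac12(\theta_i,1)$ and $\frac34(\theta_i+\zeta_i,1)$, where $\zeta_i=\pm3\varepsilon$. For $d=\theta_i-\lambda$, the better of the first two gives $\frac34d+\frac14|d|$, and the third gives $\frac34(d+\zeta_i)$. So a sweep depends on $\zeta_i$ only if $|\lambda-\theta_i|\le9\varepsilon$. These $k$ windows are disjoint. If the algorithm misses window $i$, flipping $\zeta_i$ changes none of the answers it receives, but changes $\lambda_{q_i}^*$ by $3\varepsilon$. ∎

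Our algorithm instead sweeps over subsets of the states. It has an optional parameter $p$ that allows it to disregard policies under which the evidence is very unlikely.

**Theorem 2.** *Given an acyclic MDP, $\varepsilon\in(0,1]$ and $p\in[0,1]$, one can compute numbers $\hat\lambda_s$ for all states $s$ that can reach $E$, such that*

$$\Pr{}_s^\sigma(\lozenge G\mid\lozenge E)-\varepsilon\ \le\ \hat\lambda_s\ \le\ \lambda_s^*$$

*for every policy $\sigma$ for which $\Pr_s^\sigma(\lozenge E)$ is positive and at least $p$. The computation takes*

$$O\Big(m\big(1+\min\{1/\varepsilon,\sqrt{L_p/\varepsilon}\}\big)\Big)$$

*operations on floating-point numbers with $O(\log(m/\varepsilon))$-bit mantissas and no underflow.*

For $p=0$, this solves Problem 2 for all states. For $0<p\le1/2$, the cost is $O(m\sqrt{\log(1/p)/\varepsilon})$ even if the spread is infinite.

### Step 1: Shared Bisection.

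We remove self-loops and round $\varepsilon$ down to a power of two. Define $J$ by $2^{-J}=\varepsilon/4$, and put $\nu=\varepsilon\,4^{-J-2}$. Let $\Gamma$ be an upper bound on $1+L_p/\varepsilon$ that is tight up to a constant factor. It is obtained in linear time by computing the extremal probabilities of $\lozenge E$ with relative error $\nu$. Set $j_0=\min\{J,\lceil\log_4\Gamma\rceil\}$ and, for $0\le j<J$,

$$\delta_j=\begin{cases}0&\text{if }j<j_0,\\ \frac{\varepsilon}{16}\left(\frac34\right)^{j-j_0}&\text{otherwise.}\end{cases}$$

Then $\sum_j\delta_j\le\varepsilon/4$ and $\delta_j\le2^{-j}$.

*Rounding.* The algorithm represents an outcome $x=(a,b)$ by a *copy* $\tilde x=(\tilde a,\tilde b)$. The exact outcome appears only in the analysis. In every operation on copies, including reading a probability, the first coordinate is rounded up and the second down.

All operands are nonnegative, and a copy at a state is computed from copies at its successors. Thus $O(m)$ relative rounding errors accumulate in any copy, and mantissas of $O(\log(m/\nu))=O(\log(m/\varepsilon))$ bits ensure

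$$a\le\tilde a\le(1+\nu)a,\qquad(1-\nu)b\le\tilde b\le b.$$

Consequently,

$$x[\lambda]\le\tilde x[\lambda]\le x[\lambda]+2\nu b\qquad\text{for }\lambda\in[0,1].\tag{4}$$

Comparisons between copies are evaluated exactly. Each asks for the sign of a sum of constantly many floating-point products.

*Partial sweeps.* Every state $s$ stores two outcomes $x_s^-$ and $x_s^+$, with second coordinates $b_s^-$ and $b_s^+$. For a set $C$ of inner states, $\mathrm{Sweep}(C,\lambda)$ processes the states of $C$, successors first. At $s$ it forms $\sum_t\mathbf P(s,\alpha)(t)\,y_t$ for each action $\alpha$, and lets $y_s$ be a sum that maximizes $\tilde y_s[\lambda]$. For a successor $t\notin C$, it uses as $y_t$ the stored outcome of $t$ whose copy is larger at $\lambda$. The cost is linear in the number of transitions from states in $C$.

> **Algorithm 1 (Shared bisection).**
>
> 1. For each terminal state, let both stored outcomes be its terminal outcome.
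> 2. Let $I$ be the set of inner states. For $s\in I$, obtain $x_s^-$ from $\mathrm{Sweep}(I,0)$ and $x_s^+$ from $\mathrm{Sweep}(I,1)$.
> 3. Call $\mathrm{Refine}(0,[0,1],I)$.
> 4. For each $s$, take the maximum of $0$ and the numbers $\tilde a/\tilde b-4\nu$ over all copies with $\tilde b>0$ ever stored for $s$. Round it down to a multiple of $\nu$ and return it as $\hat\lambda_s$.
>
> **Procedure** $\mathrm{Refine}(j,[\ell,u],A)$.
>
> 1. If $j=J$, return.
> 2. Let $B=\{s\in A:\ \tilde x_s^-[\ell]-\tilde x_s^+[\ell]>\delta_j(\tilde b_s^++p)\}$. If $B=\emptyset$, return.
> 3. Put $\lambda=(\ell+u)/2$ and obtain $(y_s)_{s\in B}$ from $\mathrm{Sweep}(B,\lambda)$.
> 4. Call $\mathrm{Refine}(j+1,[\ell,\lambda],B)$ with $x_s^+$ temporarily replaced by $y_s$ for $s\in B$.
> 5. Call $\mathrm{Refine}(j+1,[\lambda,u],B)$ with $x_s^-$ temporarily replaced by $y_s$ for $s\in B$.

A state is removed when its outcome for $u$ is almost optimal at $\ell$. From then on, it offers its predecessors only its two stored outcomes. To describe this, define within a call, for a set $C$ of inner states,

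$$X_s^C=\begin{cases}\{x_s^-,x_s^+\}&\text{if }s\notin C,\\ \big\{\sum_t\mathbf P(s,\alpha)(t)\,y_t:\ \alpha\text{ an action of }s,\ y_t\in X_t^C\big\}&\text{if }s\in C,\end{cases}$$

and $W_s^C(\lambda)=\max\{x[\lambda]:x\in X_s^C\}$. Every element of $X_s^C$ is an outcome from $s$. The functions $W_s^C$ are convex and nonincreasing on $\mathbb R$, and they satisfy recursion (2) for $s\in C$. We have $W_s^I=V_s$ on $[0,1]$.

**Lemma 2.** *In every call $\mathrm{Refine}(j,[\ell,u],A)$ and for every $s\in A$,*

$$x_s^-,x_s^+\in X_s^A,\qquad\tilde x_s^-[\ell]\ge W_s^A(\ell),\qquad\tilde x_s^+[u]\ge W_s^A(u).$$

*Proof.* Rounding can only increase a pair's evaluation at $\lambda\ge0$. By induction over the states, $\mathrm{Sweep}(C,\lambda)$ therefore ensures $\tilde y_s[\lambda]\ge W_s^C(\lambda)$.

We maintain the two inequalities together with the following property. For each $s\in A$, the pair $x_s^-$ is a sum $\sum_t\mathbf P(s,\alpha)(t)\,y_t$ with $y_t=x_t^-$ for $t\in A$ and $y_t\in\{x_t^-,x_t^+\}$ for $t\notin A$. The same holds with the signs exchanged. By induction over the states, this property gives $x_s^\pm\in X_s^A$, and then $X_s^B\subseteq X_s^A$ for all $s$.

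The initial sweeps establish the invariant for the first call. The sets $X_s^B$ depend only on stored outcomes outside $B$, so they are the same in a call and in its two children. At a child's new endpoint, the invariant follows from the sweep. At its inherited endpoint, the representation as a sum remains valid, and the inequality persists because $W_s^B\le W_s^A$. ∎

### Step 2: Bounding the Error.

Removing states costs a small shift in $\lambda$. The shift is paid once per level of the recursion, regardless of the depth of the MDP.

**Lemma 3.** *In a call at level $j<J$, for all states $s$ and all $\lambda\in[\ell,u]$,*

$$W_s^A(\lambda)\le W_s^B(\lambda-\delta_j-2\nu)+\delta_jp.$$

*Proof.* If $s\notin A$, then $W_s^A=W_s^B$, and this function is nonincreasing.

Let $s\in A\setminus B$. By Lemma 2 and the definition of $B$, the affine function $\tilde x_s^+[\lambda]+\delta_j(\tilde b_s^++p)$ is at least $W_s^A$ at both $\ell$ and $u$. By convexity, it is at least $W_s^A$ on $[\ell,u]$. By (4), it is at most $x_s^+[\lambda-\delta_j-2\nu]+\delta_jp$, and $x_s^+\in X_s^B$.

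For $s\in B$, both $W_s^A$ and $W_s^B$ satisfy (2). The claim follows from the claim for the successors, since their probabilities sum to one. ∎

**Lemma 4.** *The output of Algorithm 1 satisfies the inequalities of Theorem 2.*

*Proof.* Every copy with $\tilde b>0$ satisfies $a/b\le\tilde a/\tilde b\le a/b+4\nu$. Hence $\hat\lambda_s\le\lambda_s^*$, and terminal states have error at most $5\nu\le\varepsilon$.

Let $s$ be inner, and let $\sigma$ have outcome $(a,b)$ with $b>0$ and $b\ge p$. We may assume $a/b>\varepsilon$. Put

$$\lambda_j=\frac ab-\frac{5\varepsilon}{16}-\sum_{i<j}(\delta_i+2\nu).$$

We descend through the recursion, keeping a call at level $j$ with

$$s\in A,\qquad\lambda_j\in[\ell,u],\qquad W_s^A(\lambda_j)>p\sum_{j\le i<J}\delta_i.$$

The first call qualifies, because $V_s(\lambda_0)\ge5\varepsilon b/16>\varepsilon p/4$.

If $j=J$ or $\lambda_{j+1}<\ell$, we stop. In this case $\ell\ge\lambda_J-2^{-J}$, and Lemma 2 gives $\tilde x_s^-[\ell]\ge W_s^A(\ell)\ge W_s^A(\lambda_j)>0$.

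Otherwise $\lambda_{j+1}\in[\ell,u]$, and Lemma 3 gives $W_s^B(\lambda_{j+1})>p\sum_{j<i<J}\delta_i$. If $s\in B$, we continue in a child whose interval contains $\lambda_{j+1}$. If $s\notin B$, a stored outcome of $s$ is positive at $\lambda_{j+1}$. So is its copy, and we stop.

In all cases, some copy stored for $s$ is positive at a point $\lambda\ge\max\{0,\lambda_J-2^{-J}\}$. This copy has $\tilde a>0$, hence $\tilde b>0$ and $\tilde a/\tilde b>\lambda$. Therefore

$$\hat\lambda_s\ge\lambda_J-2^{-J}-5\nu\ge\frac ab-\frac{13\varepsilon}{16}-(2J+5)\nu\ge\frac ab-\varepsilon.\qquad∎$$

### Step 3: Bounding the Work.

Fix an inner state $s$, and let $n_j$ be the number of calls at level $j$ with $s\in B$. Clearly $n_j\le2^j$. Each such call witnesses a drop in the probability of the evidence, and these drops telescope.

**Lemma 5.** *If $L_p<\infty$ and $j_0\le j<J$, then $n_j\le 2(L_p+\varepsilon)/(\delta_j2^j)$.*

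*Proof.* Consider a call with $s\in A$. Put $w=u-\ell$, $\beta^\pm=\tilde b_s^\pm+p$ and $\Delta=\tilde x_s^-[\ell]-\tilde x_s^+[\ell]$. We have $b_s^\pm\le2\beta^\pm$, and $\beta^\pm>0$ since $L_p<\infty$. Lemma 2 and (4) give

$$\Delta\ge-4\nu\beta^+,\qquad\tilde x_s^-[u]-\tilde x_s^+[u]\le4\nu\beta^-.$$

The left side of the second inequality equals $\Delta-w(\beta^--\beta^+)$. Rearranging,

$$\frac{\beta^-}{\beta^+}\ge\frac{1+\Delta/(w\beta^+)}{1+4\nu/w}.$$

As $4\nu/w\le1/2$, we always have $\ln(\beta^-/\beta^+)\ge-12\nu/w$. If the call is at level $j$ and $s\in B$, then $\Delta>\delta_j\beta^+$ and $\delta_j\le w$, so $\ln(\beta^-/\beta^+)\ge\delta_j/(2w)-4\nu/w$.

The calls with $s\in A$ form a binary tree in which each node has zero or two children. Cut this tree at level $j$. The intervals of its at most $2^j$ leaves partition $[0,1]$, and each has width at least $2^{-j}$. Adjacent leaves store the same copy for $s$ at their common endpoint. The sum of $\ln(\beta^-/\beta^+)$ over the leaves thus equals the corresponding quantity of the first call, which is at most $L_p+2\nu$. Hence

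$$\tfrac12n_j\delta_j2^j\le L_p+2\nu+12\nu4^j\le L_p+\varepsilon.\qquad∎$$

*Proof of Theorem 2.* Lemma 4 gives correctness. If $j_0<J$, then $1+L_p/\varepsilon\le4^{j_0}$, and Lemma 5 gives $n_j\le32\cdot2^{j_0}(2/3)^{j-j_0}$ for $j\ge j_0$. In all cases, therefore,

$$\sum_{j<J}n_j=O(2^{j_0})=O\big(\min\{1/\varepsilon,\sqrt{1+L_p/\varepsilon}\}\big).$$

This bounds the number of partial sweeps that process any one state. The remaining work of a call is $O(|A|)$ and is charged to the sweep of its parent, or to the initial sweeps. Summing over all transitions proves the bound. ∎

**Corollary 1.** *Problem 2 can be solved with*

$$O\Big(m\big(1+\min\{k\log(2/\varepsilon),\ 1/\varepsilon,\ \sqrt{L/\varepsilon}\}\big)\Big)$$

*floating-point operations. If $1/\varepsilon$ is polynomially bounded in $m$ and the probabilities are fractions of $O(\log m)$-bit integers, this is also a time bound on a word RAM.*

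*Proof.* Use the better of Theorem 2 with $p=0$ and the bisection of [5] for each $q\in Q$. The latter also works with rounded sweeps: $\tilde y_q[\lambda]\le0$ implies $\lambda_q^*\le\lambda$, and by (4), $\tilde y_q[\lambda]>0$ implies $\lambda_q^*>\lambda-2\nu$. Under the stated conditions, mantissas and exponents fit into constantly many words. ∎

## 5 A Matching Conditional Lower Bound

We now show that none of the three terms in Corollary 1 can be improved polynomially, under the following assumption.

**Circuit-SAT Hypothesis.** *For every $\eta>0$ there is a constant $D$ such that satisfiability of Boolean circuits with $v$ inputs and at most $v^D$ gates cannot be decided in time $O(2^{(1-\eta)v})$ on a word RAM.*

We do not use the Strong Exponential Time Hypothesis, since subexponential algorithms for CNFs of bounded width were announced in 2026 (see [14]). To our knowledge, those algorithms do not affect the hypothesis above. Its failure would give an exponential speed-up over exhaustive search for every polynomial-time predicate.

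**Theorem 3.** *Fix $c_1\in(0,1]$, $c_2>0$ and $c_3>-c_2$, and put*

$$c=\min\{c_1,\ c_2,\ (c_2+c_3)/2\}.$$

*Under the Circuit-SAT Hypothesis, for no $\eta>0$ can a word RAM solve Problem 2 in time $O(m^{1+c-\eta})$ on the instances with*

$$k\le m^{c_1},\qquad\varepsilon\ge m^{-c_2},\qquad L\le m^{c_3},$$

*even if all probabilities are fractions of $O(\log m)$-bit integers.*

Corollary 1 solves these instances in time $O(m^{1+c}\log m)$. In the remaining range $c_3\le-c_2$, it takes linear time.

### Step 1: One Target per Threshold.

A *$K$-target MDP* is an acyclic MDP with a distinguished state $r$ and absorbing states $t_0,\dots,t_K$, and with no other self-loops. Every path in it ends in some $t_j$. We turn $K$ different reachability objectives on such an MDP into one conditional objective with $K$ initial states. The idea is to give the targets outcomes in convex position, so that $t_i$ is the best target near the $i$-th threshold.

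**Lemma 6.** *Let $\mathcal N$ be a $K$-target MDP, where $K\ge2$ and $0<\Lambda\le K$ are powers of two. Put*

$$\theta_i=\frac14+\frac i{4K},\qquad\xi=\frac{\Lambda}{512K^2}.$$

*With $O(\|\mathcal N\|)$ operations, one can construct an acyclic MDP of size $O(\|\mathcal N\|)$ and spread at most $\Lambda$, with states $q_1,\dots,q_K$, such that:*

- *if $\Pr_r^{\max}(\lozenge\{t_i\})=1$ in $\mathcal N$, then $\lambda_{q_i}^*\ge\theta_i$;*
- *if $\Pr_r^{\max}(\lozenge\{t_i\})\le1/2$ in $\mathcal N$, then $\lambda_{q_i}^*\le\theta_i-\xi$.*

*The new probabilities have $O(\log K+|\log\Lambda|)$ bits.*

*Proof.* Choose $(\kappa,R)=(\Lambda/2,K)$ if $\Lambda\le2$, and $(\kappa,R)=(1,2K/\Lambda)$ otherwise. In both cases,

$$0<\kappa\le1,\qquad2\le R\le K,\qquad\kappa/R=\Lambda/(2K).$$

Put $h=1/(4K)$, $\rho=1-1/R$ and $\mu_i=\theta_i+(R-\frac12)h$ for $0\le i\le K$. The numbers $\mu_i$, $2\theta_i$ and $2\theta_i-\mu_i$ all lie in $[0,1]$.

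*Construction.* Add absorbing states $g_0,e_0,\bot$, with $G=\{g_0\}$ and $E=\{g_0,e_0\}$. For $1\le i\le K$, add states $g_i$ and $e_i$. They move to $g_{i-1}$ and $e_{i-1}$, respectively, with probability $\rho$, and to $\bot$ otherwise. Their outcomes are $\rho^i(1,1)$ and $\rho^i(0,1)$.

Replace the self-loop of $t_i$ by a distribution over $g_0,e_0,g_i,e_i$, and add a state $t_i'$ with another such distribution, so that their outcomes are

$$x_i=(1-\kappa)(0,1)+\kappa\rho^i(\mu_i,1),\qquad x_i'=(1-\kappa)(2\theta_i,1)+\kappa\rho^i(2\theta_i-\mu_i,1).$$

The factors $\rho^i$ come from the two chains, so all transition probabilities are short. With $b_i=1-\kappa+\kappa\rho^i$, we have

$$\tfrac12(x_i+x_i')=b_i\cdot(\theta_i,1).\tag{5}$$

Finally, $q_i$ moves to $r$ and $t_i'$ with probability $1/2$ each.

*Spread.* From the states of $\mathcal N$ and from the $q_i$, every policy reaches $E$ with a probability in $[b_K,1]$. All other states have a unique outcome. The weighted AM–GM inequality gives $b_K\ge\rho^{\kappa K}$. Thus $L\le\kappa K\ln(1/\rho)\le2\kappa K/R=\Lambda$.

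*Values.* If some policy reaches $t_i$ from $r$ surely, then (5) is an outcome from $q_i$, and $\lambda_{q_i}^*\ge\theta_i$.

For the second claim, substituting $\mu_{j+1}=\mu_j+h$ and $\rho=1-1/R$ gives

$$x_{j+1}[\lambda]-x_j[\lambda]=\frac{\kappa\rho^j}{R}\Big(\lambda-\theta_j-\frac h2\Big).$$

Take $\lambda=\theta_i-\xi$. Since $\xi\le h/4$, the bracket is at least $h/4$ for $j<i$ and at most $-h/2$ for $j\ge i$. Therefore

$$x_j[\lambda]\le x_i[\lambda]-\frac{\kappa\rho^ih}{4R}\qquad\text{for all }j\ne i.$$

If every policy misses $t_i$ with probability at least $1/2$, it follows that $V_r(\lambda)\le x_i[\lambda]-\kappa\rho^ih/(8R)$.

Next, $\rho^i\ge b_i/4$. Indeed, either $\kappa=1$ and $\rho^i=b_i$, or $R=K$ and $\rho^i\ge(1-1/K)^K\ge1/4$. With (5), we obtain

$$V_{q_i}(\lambda)\le b_i\xi-\frac{\kappa\rho^ih}{16R}\le b_i\Big(\xi-\frac{\kappa h}{64R}\Big)=0.$$

By (1), $\lambda_{q_i}^*\le\theta_i-\xi$. ∎

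The lemma accounts for the form of Corollary 1. It needs $K\le k$ and $\varepsilon=O(\min\{L,K\}/K^2)$, which permits $K$ of order $\min\{k,1/\varepsilon,\sqrt{L/\varepsilon}\}$.

### Step 2: Encoding Circuit Satisfiability.

We split the inputs of a circuit into two groups. The policy chooses an assignment to the second group, and the target specifies an assignment to the first. The MDP then runs an interactive proof that the circuit accepts.

**Lemma 7.** *Let $\mathcal C$ be a circuit of fan-in two and size $d\ge2$, counting its $v_1+v_2$ inputs. Let $y^1,\dots,y^K$ enumerate $\{0,1\}^{v_1}$. In time $(2^{v_1}+2^{v_2})\,d^{O(\log d)}$, one can construct a $K$-target MDP such that, for $1\le i\le K$:*

- *if $\mathcal C(y^i,z)=1$ for some $z\in\{0,1\}^{v_2}$, then $\Pr_r^{\max}(\lozenge\{t_i\})=1$;*
- *otherwise, $\Pr_r^{\max}(\lozenge\{t_i\})\le1/2$.*

*Its probabilities are fractions of $O(\log d)$-bit integers.*

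The proof is in Appendix A.

*Proof of Theorem 3.* Suppose that such an algorithm exists. We may assume $\eta\le c$. Given a circuit with $v$ inputs and polynomial size, for large $v$, put

$$v_1=\lfloor cv/(1+c)\rfloor,\qquad v_2=v-v_1,\qquad K=2^{v_1}.$$

Then $v_1\le cv_2\le v_2$. Lemmas 7 and 6 produce an MDP of size at most $2^{v_2}T$ for an integer $T=2^{O(\log^2v)}$ that does not depend on $\Lambda$. Enlarge $T$ so that $T^c\ge2^{12}$, and put $m=2^{v_2}T$. Then $K\le m^c/2^{12}$.

Let $\Lambda$ be the largest power of two, possibly below one, that is at most $\min\{K,m^{c_3}\}$. Construct the MDP and pad it to size $m$ with isolated absorbing states. Query $Q=\{q_1,\dots,q_K\}$ with $\varepsilon=\xi/4$. We have $k\le m^{c_1}$, $L\le m^{c_3}$ and

$$\varepsilon\ge\frac{\min\{K,m^{c_3}\}}{2^{12}K^2}\ge\min\{m^{-c},m^{c_3-2c}\}\ge m^{-c_2}.$$

All probabilities have $O(\log m)$ bits, so the algorithm applies. The circuit is satisfiable exactly when the estimate for some $q_i$ exceeds $\theta_i-\xi/2$.

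Since $m=2^{v/(1+c)+o(v)}$, the total time is $2^{(1-\eta/(1+c))v+o(v)}$. The saving does not depend on the polynomial that bounds the circuit size. This contradicts the hypothesis. ∎

*Example 2.* Take $c_1=1$, so that all states may be queried, and assume the hypothesis. With $c_2=2$ and $c_3=0$, precision $m^{-2}$ requires time $m^{2-o(1)}$ already at spread at most one. A single state takes $O(m\log m)$ at that precision. With $c_2=c_3\le1$, the baseline of sweeping all multiples of $\varepsilon$ has the optimal exponent, so the dependence on the spread in Theorem 2 cannot be removed.

## 6 Conclusion

The linear-time method of [5] does not extend to linear time for all states of an acyclic MDP. Exact queries in $k$ states take $\Theta(km)$ algebraic operations in the worst case. For approximation, shared bisection reduces the cost to $O(m/\sqrt\varepsilon)$ at bounded spread, and the exponents of the full trade-off are optimal under the Circuit-SAT Hypothesis. These are worst-case results, and we have not implemented the algorithm. It remains to be seen whether it pays off in abstraction refinement, and what the corresponding trade-off is for cyclic MDPs.

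## A Proof of Lemma 7

We use low-degree extensions and the standard reduction of several evaluation claims to one along a curve, as in [8,9].

*Arithmetization.* At a constant-factor cost in size, assume that all non-input gates are NAND gates. Put $v=v_1+v_2$. Number the gates $1,\dots,d$ topologically, starting with the inputs $y$, continuing with the inputs $z$, and ending with the output.

Let $n=\lceil\log_2d\rceil$, and let $\mathbb F$ be a prime field with $4nd\le|\mathbb F|\le8nd$. Give each gate $f$ a distinct label $\langle f\rangle\in\{0,1\}^n$. Let $\chi_f$ be the multilinear polynomial over $\mathbb F$ that is one at $\langle f\rangle$ and zero at the other Boolean points. For an input $(y,z)$, let $\mathrm{val}(f)$ be the value of gate $f$, and put

$$\Phi_j=\sum_{f\le j}\mathrm{val}(f)\,\chi_f.$$

If gate $j>v$ reads the gates $f_1$ and $f_2$, then for all $\mathbf w\in\mathbb F^n$,

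$$\Phi_j(\mathbf w)=\Phi_{j-1}(\mathbf w)+\chi_j(\mathbf w)\big(1-\Phi_{j-1}(\langle f_1\rangle)\,\Phi_{j-1}(\langle f_2\rangle)\big).\tag{6}$$

*Construction.* There is a state $(z,j,\mathbf w,\phi)$ for all $z\in\{0,1\}^{v_2}$, $v\le j\le d$, $\mathbf w\in\mathbb F^n$ and $\phi\in\mathbb F$. It represents the claim $\Phi_j(\mathbf w)=\phi$. There are also states $(\mathbf w,\phi)$, which are shared between all $z$. The actions are as follows.

- State $r$ has one action for each $z$, leading to $(z,d,\langle d\rangle,1)$.
- At $(z,j,\mathbf w,\phi)$ with $j>v$, let $\gamma:\mathbb F\to\mathbb F^n$ be the curve of degree at most two with $\gamma(0)=\mathbf w$, $\gamma(1)=\langle f_1\rangle$ and $\gamma(2)=\langle f_2\rangle$. The actions are the univariate polynomials $\pi$ of degree at most $2n$ with
 $$\phi=\pi(0)+\chi_j(\mathbf w)\big(1-\pi(1)\pi(2)\big).$$
 At least one exists, by interpolation. Action $\pi$ draws $\tau\in\mathbb F$ uniformly and moves to $(z,j-1,\gamma(\tau),\pi(\tau))$.
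- State $(z,v,\mathbf w,\phi)$ moves to $\big(\mathbf w,\ \phi-\sum_{f=1}^{v_2}z_f\,\chi_{v_1+f}(\mathbf w)\big)$.
- State $(\mathbf w,\phi)$ has an action to $t_0$, and an action to every $t_i$ with $\sum_{f=1}^{v_1}y_f^i\,\chi_f(\mathbf w)=\phi$.

This is a $K$-target MDP. For each $z$ it has $d\,|\mathbb F|^{O(n)}=d^{O(\log d)}$ transitions, and the shared states add at most $(K+1)|\mathbb F|^{n+1}$. It can be built by enumeration within the stated time. All probabilities are multiples of $1/|\mathbb F|$.

*Correctness.* Fix $i$. Call $(z,j,\mathbf w,\phi)$ *true* if its claim holds for the input $(y^i,z)$. The state $(z,d,\langle d\rangle,1)$ is true exactly when $\mathcal C(y^i,z)=1$. From a state with $j=v$, the target $t_i$ can be reached surely if the state is true, and cannot be reached otherwise.

At a true state with $j>v$, equation (6) shows that $\Phi_{j-1}\circ\gamma$ is an available action, and all its successors are true. So if $\mathcal C(y^i,z)=1$ for some $z$, a policy reaches $t_i$ with probability one.

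At a false state with $j>v$, equation (6) shows that every available $\pi$ differs from $\Phi_{j-1}\circ\gamma$. Both polynomials have degree at most $2n$, so they agree in at most $2n$ points. The successor is therefore true with probability at most $2n/|\mathbb F|\le1/(2d)$.

If $\mathcal C(y^i,z)=0$ for all $z$, every action of $r$ leads to a false state. By a union bound over at most $d$ steps, every policy reaches a true state, and hence $t_i$, with probability at most $1/2$. ∎
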